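# When Can the Lob-Pass Game Be Played with Logarithmic Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kilian, Lang and Pearlmutter (1994) obtained logarithmic regret in the lob-pass game with two shots, linear payoffs and matching shoulders. We allow any number of shots and nonlinear payoffs, and we measure regret against the best sequence of shots.

Our main result concerns $C^2$ opponents that have a single, regular matching point and that are linear, have a potential, or have diminishing returns. Against each of them there are two possibilities. Either every player who does not know the length of the game has linear regret infinitely often, even if told the payoffs, or one fixed algorithm, told nothing, has regret $O(\log^3 t)$. The bound improves to $O(\log t)$ if the matching point uses every shot. It is $O(\log^2 t)$ if the unused shots are strictly worse there, with a leading constant that we prove optimal for matching-shoulders opponents with diminishing returns. For linear opponents whose only matching point uses every shot, sublinear regret is possible if and only if the shoulders match.

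## 1 Background

Animals that face a repeated choice tend to divide their responses so that the alternatives in use pay equally (Herrnstein, 1961, 1990). This *matching law* is often read as a failure of rationality, because it ignores the effect of a choice on later payoffs. Abe and Takeuchi (1993) introduced the lob-pass game to ask how well a rational learner could do.

We play the game with $K\ge2$ shots. Let $\Sigma$ be the simplex of mixtures, with vertices $e_i$. Let $N_i(t)$ count the uses of shot $i$ in the first $t$ plays, and put $x_t=N(t)/t$, with $x_0$ fixed arbitrarily. An opponent is a continuous map $f:\Sigma\to(0,1)^K$. The shot $a_t$ scores with probability $f_{a_t}(x_{t-1})$, and we observe only whether it scored. The regret at time $t$ is

$$R_t=V_t-\mathbb E\sum_{s\le t}f_{a_s}(x_{s-1}),\qquad V_t=\max_{a_1,\dots,a_t}\sum_{s\le t}f_{a_s}(x_{s-1}).$$

A *player* may randomize, but is not told $t$.

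Steady play at $x$ earns $W(x)=x\cdot f(x)$ per play. A *matching point* is a zero of $G(x)=\max_i f_i(x)-W(x)$, that is, a mixture that uses only best-paying shots. One exists by Kakutani's theorem. We consider three kinds of opponent. Here a tangent vector is one whose coordinates sum to zero.

- A *linear* opponent has $f(x)=Ax$. Its *shoulders match* if $f_i(e_j)=f_j(e_i)$ for all $i,j$, so that $A$ is symmetric.
- An opponent has a *potential* $\Phi$ if $D\Phi(x)h=h\cdot f(x)$ for tangent $h$. This covers all two-shot games, and all games in which $f_i$ depends only on $x_i$.
- An opponent has *diminishing returns* if $h\cdot Df(x)h<0$ for all $x$ and all tangent $h\ne0$.

For a set $S$ of shots, let $P_S$ be the orthogonal projection onto the space $\mathcal T_S$ of tangent vectors supported on $S$. Let $x^*$ be a matching point, $S^*$ its support, and $B^*$ the set of best-paying shots at $x^*$. We call $x^*$ *regular* if $P_SDf(x^*)$ is invertible on $\mathcal T_S$ whenever $S^*\subseteq S\subseteq B^*$. For an interior point of a two-shot game, this says that the payoff curves cross transversally. Diminishing returns imply that the matching point is unique and regular.

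Kilian, Lang and Pearlmutter (1994) reached $O(\log t)$ regret for two shots with matching shoulders, given bounds on the slopes and on the optimal rate. Takeuchi, Abe and Amari (2000) treated weaker side conditions, and Hiraoka and Amari (1998) treated nonlinear payoffs. These analyses concern two shots and compare with steady play. For many actions, Agarwal and Brown (2022) obtained $\tilde O(t^{3/4})$ regret in a related recommendation model, against a restricted set of fixed distributions.

We ask which opponents permit small regret at all. For the opponents described in the abstract, the answer is those against which obeying the matching law is optimal. All of them can then be handled by one algorithm.

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathrm{kl}$ is the Bernoulli relative entropy. Constants $C$ may depend on $f$ and $K$ and may change from line to line.

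## 2 A Lower Bound

We first pass to continuous time, as Deng, Schneider and Sivan (2019) do for play against mean-based learners. A *plan* is a measurable map $u:(0,\infty)\to\Sigma$. Write

$$n(t)=\int_0^tu,\qquad x(t)=\frac{n(t)}t,\qquad J_t(u)=\int_0^tu(s)\cdot f(x(s))\,ds.$$

Then $t\dot x=u-x$. Put $v=\sup_uJ_1(u)$. Rescaling time shows that $\sup_uJ_t(u)=vt$, and constant plans show that $W\le v$.

**Lemma 2.1** *Let $f$ be Lipschitz and $0<D\le t$. If two plans satisfy $|n-n'|\le D$ on $[0,t]$, then $|J_t(u)-J_t(u')|\le CD(1+\log(t/D))$.*

**Proof.** The interval $[0,D]$ contributes at most $D$. On $[D,t]$, write the difference of the integrands as $u\cdot(f(x)-f(x'))+(u-u')\cdot f(x')$. The first term is $O(D/s)$. Integrate the second by parts, using $|n-n'|\le D$ and $|\frac d{ds}f(x'(s))|\le C/s$. □

To *play a mixture* we keep a vector of deficits, initially zero. We add the mixture to it, play a shot with the largest deficit, and subtract 1 from that entry. The deficits sum to zero and stay above $-1$, so they stay below $K-1$. We may also play a shot $i$ directly. This counts as the mixture $e_i$ and leaves the deficits unchanged.

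Every shot sequence is a plan, and its expected score differs from $J_t$ by $O(\log t)$, because the state moves by $O(1/s)$ during play $s$. Conversely, playing the unit-time averages of a plan follows $n$ to within a constant. Lemma 2.1 therefore gives

$$V_t=vt+O(\log t),\qquad R_t=\mathbb E[vt-J_t(u)]+O(\log t), \tag{1}$$

where $u$ is either the sequence of shots or the sequence of mixtures played. Call a plan *perfect* if $J_t=vt$ for all $t$.

**Theorem 2.2** *Let $f$ be Lipschitz. If there is a perfect plan, then some fixed shot sequence has regret $O(\log t)$. If there is none, then there are $\ell$ and $c>0$ such that every player satisfies*

$$R_T+R_{2T}+\dots+R_{\ell T}\ge cT-O(\log T).$$

**Proof.** The first claim follows from (1). The curves $n$ form a compact set under locally uniform convergence, and each $J_t$ is continuous on this set by lemma 2.1.

Suppose that for every $\ell$ some plan has $J_j=vj$ for $j=1,\dots,\ell$. By compactness, one plan $u$ does so for all integers $j$, and hence $|J_t(u)-vt|\le1$ for all $t$. The plans $u(\lambda\,\cdot)$ then have $|J_t-vt|\le1/\lambda$. Any limit point as $\lambda\to\infty$ is perfect.

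So if no plan is perfect, then for some $\ell$ the continuous function $\sum_{j\le\ell}(vj-J_j)$ has a minimum $c>0$. Rescale by $T$, take expectations and use (1). □

A perfect plan can never pass up a better shot, since the game might end at once. This is what forces matching.

**Theorem 2.3** *Let $f$ be $C^1$, and suppose it is linear, has a potential, or has diminishing returns. Then a perfect plan exists if and only if $W(x^*)=v$ at some matching point $x^*$.*

**Proof.** If $W(x^*)=v$, the constant plan $x^*$ is perfect.

Conversely, let $u$ be perfect. Following it until time $t>0$ and then playing shot $i$ for time $\epsilon$ earns $vt+\epsilon f_i(x(t))+O(\epsilon^2)$. This is at most $v(t+\epsilon)$, so

$$f_i(x(t))\le v\quad\text{for all $i$ and all $t>0$}. \tag{2}$$

Also $u\cdot f(x)=v$ for almost every $t$. Hence each shot $i$ in the support of $u(t)$ attains equality in (2), and $f_i(x(\cdot))$ has derivative zero there. Thus, almost everywhere,

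$$u\cdot Df(x)(u-x)=0.$$

If $f$ is linear, this reads $W(u(t))=v$. If $f$ has a potential, then $t\frac d{dt}\Phi(x)=v-W(x)$. If $f$ has diminishing returns, the Lyapunov calculation for best-response dynamics (Hofbauer and Sandholm, 2009) gives

$$t\tfrac d{dt}W(x)=v-W(x)-(u-x)\cdot Df(x)(u-x)\ge v-W(x).$$

Since $\Phi$ and $W$ are bounded and $\int^\infty dt/t$ diverges, $\max W=v$ in all three cases. The constant plan at a maximizer is perfect, and (2) applied to it shows that the maximizer is a matching point. □

To see which opponents pass this test, suppose first that $f$ has a potential. Differentiating $t\Phi(x(t))$ gives

$$J_t=t\Phi(x(t))+\int_0^t(W-\Phi)(x(s))\,ds. \tag{3}$$

So steady play is perfect at any common maximizer of $\Phi$ and $W-\Phi$. Matching shoulders give $\Phi=W/2$, and so always provide one.

Another example is $f_i(x)=c\lambda_i/(\lambda_i+x_i)$ with $0<c<1$ and $\lambda_i\ge1$. This hyperbolic form is used to model variable-interval schedules (Staddon and Motheral, 1978). Both functions are then concave, and both are maximized when $x$ is proportional to $\lambda$.

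Next let $f$ be any $C^2$ opponent with a matching point $x^*$ such that $W(x^*)=v$. Define

$$\Delta_i=v-f_i(x^*),\qquad \Gamma_i=x^*\cdot Df(x^*)(x^*-e_i).$$

The first is the immediate loss from shot $i$. The second measures its effect on the shots in use. Taylor expansion gives

$$v-u\cdot f(x)=\sum_i\Delta_iu_i+\sum_i\Gamma_ix_i+O\big(|u-x^*|^2+|x-x^*|^2\big).$$

Hardy's inequality says that $\int_0^t|x-x^*|^2\le4\int_0^t|u-x^*|^2$. Therefore

$$vt-J_t=\sum_i\Delta_in_i(t)+\sum_i\Gamma_i\int_0^t\frac{n_i(s)}s\,ds+O\Big(\int_0^t|u-x^*|^2\Big). \tag{4}$$

Note that $\sum_ix_i^*\Delta_i=\sum_ix_i^*\Gamma_i=0$. If we play $i$ for unit time and $x^*$ thereafter, (4) equals $\Gamma_i\log t+O(1)$, and it cannot be negative. Hence

$$\Gamma_i\ge0\ \text{ for all } i,\qquad \Gamma_i=\Delta_i=0\ \text{ for } i\in S^*. \tag{5}$$

**Proposition 2.4** *If a linear opponent has a matching point $x^*$ of full support with $W(x^*)=v$, then its shoulders match.*

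**Proof.** By (5), $Ax^*=A^\top x^*=v\mathbf 1$. Writing $z(t)=n(t)-tx^*$, we get $J_t-vt=\int_0^t\dot z\cdot Az\,ds/s$. For tangent $g,h$ and small $\epsilon$, the curve $z(s)=\epsilon(g\sin s+h(1-\cos s))$ defines a plan. For this plan,

$$J_t-vt=\tfrac12\epsilon^2(h\cdot Ag-g\cdot Ah)\log t+O(1).$$

This is never positive, and we may exchange $g$ and $h$. So $A$ is symmetric on tangent vectors. Together with $Ax^*=A^\top x^*$, this makes $A$ symmetric. □

## 3 An Algorithm with Logarithmic Regret

By (4) and (5), it suffices to play mixtures within about $t^{-1/2}$ of $x^*$ and to use shots outside $S^*$ rarely. Whether a point is a matching point can be checked without leaving it, so this need not conflict with learning.

We borrow from Kilian, Lang and Pearlmutter the idea of geometrically growing epochs, each with bounded regret. In place of binary search we use Newton steps, with slopes measured across a distance equal to the current residual (Steffensen, 1933). When the residual is at the noise level, these slopes are worthless, but the step is kept short. When the residual is much larger, the slopes are accurate enough to remove it. Unused shots are checked by the rule of Lai and Robbins (1985), in the form of Garivier and Cappé (2011).

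The algorithm is given only $K$. It makes $K^2$ arbitrary plays and then runs stages $m=1,2,\dots$. A stage consists of a survey followed by a possibly infinite sequence of epochs.

**The survey.** Take in turn each $q\in\Sigma$ with $m^2q$ integral. If the time is now $t$, play the mixture $q$ for $(m^2-1)t$ plays, and then play each shot directly $t$ times. Let $\hat f$ be the success rates of the direct plays. Accept $q$ if $\max_i\hat f_i-q\cdot\hat f\le1/m$.

Let $q_0$ be an accepted point of smallest support, or any grid point if none was accepted. Let $S$ be its support, and let $\tau$ be the time at which the survey ends. Play $q_0$ until time $t_0=m\tau$.

**Visits.** Direct plays made during the epochs are called *probes*. The *clock* counts all plays except the probes of the current stage. Suppose the clock reads $s$ and the last point visited was $p'$ (initially $q_0$). To *visit* $p$, play $2p-p'$ for $s$ plays and then $p$ for $2s$ plays. The second part yields success rates $\hat f_i$ for $i\in S$.

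**Epoch $k=0,1,\dots$** begins at clock $t_k=4^{|S|k}t_0$. Put $\sigma_k=t_k^{-1/2}+\tau/t_k$.

1. If a coordinate of $q_k$ in $S$ is below $4\sqrt{\sigma_k}$, end the stage.
2. Visit $q_k$, and put $r_k=P_S\hat f$ and $\hat v_k=q_k\cdot\hat f$. If $|r_k|>\sigma_k^{3/4}$, end the stage.
3. If $\sigma_k\le(\log t_k)^{-2}$, do the following for each $i\notin S$. Let $\nu$ be the number of its probes in this stage and $\hat p$ their success rate. Probe $i$ until either $\nu\ge\log^2t_k$, or both $\hat p<\hat v_k$ and $\nu\,\mathrm{kl}(\hat p,\hat v_k)\ge\log t_k$. If then $\nu\ge\log^2t_k$ and $\hat p>\hat v_k+(\log t_k)^{-1/4}$, end the stage.
4. For each vector $b$ of an orthonormal basis of $\mathcal T_S$, visit $q_k+|r_k|b$ and set $\hat Hb=(P_S\hat f-r_k)/|r_k|$. Put $q_{k+1}=q_k-\hat H^{-1}r_k$ if this step is defined and has length at most $|r_k|^2/\sigma_k$. Otherwise put $q_{k+1}=q_k$.

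After steps 1 and 2, both $|r_k|$ and $|q_{k+1}-q_k|$ are at most $\sqrt{\sigma_k}$. The mixtures used in step 4 and in the following visit are thus within $3\sqrt{\sigma_k}$ of $q_k$, so they lie in $\Sigma$.

Lemma 6.1 analyzes the Newton step. Lemma 6.2 shows that the tests accept correct behavior and reject wrong behavior. Lemma 6.3 shows that all mistakes are over by a time with finite mean. Together they give our main result.

**Theorem 3.1** *Let $f$ be $C^2$ with exactly one matching point $x^*$. Suppose that $x^*$ is regular and $W(x^*)=v$. Then the algorithm has $R_t=O(\log^3t)$. If $x^*$ uses every shot, then $R_t=O(\log t)$. If $\Delta_i>0$ for all $i\notin S^*$, then*

$$\limsup_{t\to\infty}\frac{R_t}{\log^2t}\le\sum_{i\notin S^*}\frac{\Gamma_i}{2\,\mathrm{kl}(f_i(x^*),v)}. \tag{6}$$

**Proof.** We use the noise levels $\xi_k$ and the *good* epochs defined in the appendix. By lemma 6.3, the number of stages has finite mean, and so has the sum of their survey times $\tau$. Moreover, there is a time $\Theta$ with finite mean after which all plays belong to good epochs of one stage, which has $S=S^*$. We bound the terms of (4).

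*The quadratic term.* The plays up to the end of the second epoch after $\Theta$ contribute $O(\Theta)$. In a later epoch $k$, every mixture other than a probe is within

$$C\sum_{j=k-1}^k\big(|q_j-x^*|+|r_j|\big)\le C\sigma_k(1+\xi_{k-2}+\xi_{k-1}+\xi_k)^2$$

of $x^*$, by lemma 6.1. The epoch has $O(t_k)$ plays, and $t_k\sigma_k^2\le2+2\tau^2/t_k$. By (8), the $\xi_j$ have bounded fourth moments conditionally on the survey. So the conditional expected contribution of such epochs, from any one stage up to time $t$, is $O(\log t+\tau)$.

Let $\nu_i(t)$ count the probes of shot $i$ between times $\Theta$ and $t$. Summing over stages gives

$$\mathbb E\int_0^t|u-x^*|^2\le C\log t+2\sum_{i\notin S^*}\mathbb E\nu_i(t).$$

*The unused shots.* For $i\notin S^*$ we have $n_i(t)\le\Theta+\nu_i(t)$ and $\nu_i(t)\le\log^2t+1$. With (1), (4) and (5), this proves the first two claims.

Now let $\Delta_i>0$ and fix $\epsilon>0$. Put $\nu^*=(1+\epsilon)\log t/\mathrm{kl}(f_i(x^*),v)$. If $\nu_i(t)>\nu^*+1$, then some good epoch $k$ probed $i$ when its count $\nu$ satisfied $\nu^*\le\nu<\log^2t_k\le\log^2t$. By step 3, at that moment either $\hat p\ge\hat v_k$ or

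$$\mathrm{kl}(\hat p,\hat v_k)<\mathrm{kl}(f_i(x^*),v)/(1+\epsilon).$$

In this epoch $\sigma_k\le1/\nu^*$. So as $t\to\infty$, (9) and (10) show that $\hat v_k\to v$, and that the average success probability $\bar p$ of the $\nu$ probes tends to $f_i(x^*)$. Both limits are uniform. Hence $\hat p-\bar p\ge c_\epsilon>0$ for large $t$.

By Azuma's inequality and a union bound over $\nu$, this has probability $t^{-\Omega(1)}$ in each stage. Therefore $\mathbb En_i(t)\le\nu^*+O(1)$. Substituting in (4) and letting $\epsilon\to0$ gives (6). □

**Corollary 3.2** *Let $f$ be $C^2$ with exactly one matching point $x^*$, which is regular. Suppose that $f$ is linear, has a potential, or has diminishing returns. The following are equivalent.*

1. *Some player, who may know $f$, has regret $o(t)$.*
2. *$W(x^*)=v$.*
3. *The algorithm above has regret $O(\log^3t)$.*

*If $f$ is linear and $x^*$ uses every shot, they hold exactly when the shoulders match, and the algorithm's regret is then $O(\log t)$.*

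**Proof.** Theorems 2.2 and 2.3 show that 1 implies 2. Theorem 3.1 shows that 2 implies 3, which implies 1. The last sentence follows from (3), proposition 2.4 and theorem 3.1. □

## 4 The Cost of an Unused Shot

In an ordinary bandit problem, a bad arm must be tried about $\log t$ times, and each trial costs a constant. Here the opponent remembers each trial, so a trial at time $s$ has cost about $\Gamma_i\log(t/s)$ by time $t$. The next theorem shows that the second logarithm in (6) cannot be avoided.

Let $\mathcal M$ be the class of linear opponents with matching shoulders and diminishing returns. In this class $\Gamma_i=\Delta_i$.

**Theorem 4.1** *Suppose a player has regret $O(t^a)$ for every $a>0$ against every opponent in $\mathcal M$. Let $f\in\mathcal M$ have $\Delta_i>0$ for all $i\notin S^*$. Then*

$$\liminf_{t\to\infty}\frac{R_t}{\log^2t}\ge\sum_{i\notin S^*}\frac{\Delta_i}{2\,\mathrm{kl}(f_i(x^*),v)}.$$

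**Proof.** Expanding the quadratic $W$ gives $v-W(x)\ge2\sum_i\Delta_ix_i+2c|x-x^*|^2$ for some $c>0$. By (1) and (3), every opponent in $\mathcal M$ satisfies

$$R_t\ge ct\,\mathbb E|x_t-x^*|^2+\sum_i\Delta_i\Big(\mathbb EN_i(t)+\sum_{s\le t}\frac{\mathbb EN_i(s)}s\Big)-O(\log t). \tag{7}$$

Fix $i\notin S^*$. Apply Markov's inequality and the Borel–Cantelli lemma, along powers of two for $N_i$ and along squares for $x_t$. This shows that almost surely $N_i(t)=O(t^{1/4})$ and $x_t\to x^*$.

We now use the change of measure of Lai and Robbins, with an opponent for which shot $i$ is a slightly improved copy of $x^*$. Define a matrix $\Pi$ by $\Pi e_i=x^*$ and $\Pi e_j=e_j$ for $j\ne i$. Form $A'$ from $\Pi^\top A\Pi$ by adding a small $\epsilon>0$ to the off-diagonal entries of row $i$ and column $i$. For tangent $h\neq 0$,

$$h\cdot A'h=\Pi h\cdot A\Pi h-2\epsilon h_i^2<0,$$

so $f'(x)=A'x$ lies in $\mathcal M$. We have $f_i'(x^*)=v+\epsilon$, and $|f_j'(x)-f_j(x)|\le x_i$ for $j\ne i$. The matching point of $f'$ uses shot $i$, since otherwise it would maximize $W$ on the face $x_i=0$ and so equal $x^*$.

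Let $L_t$ be the log-likelihood ratio of $f$ to $f'$ after $t$ plays. Under $f$, it equals

$$I_t=\sum_{s\le t}\mathrm{kl}\big(f_{a_s}(x_{s-1}),f'_{a_s}(x_{s-1})\big)$$

plus a martingale with predictable variation $O(I_t)$. Hence $L_t=(1+o(1))I_t+O(1)$ almost surely. Shots other than $i$ contribute a convergent series to $I_t$. Writing $\kappa=\mathrm{kl}(f_i(x^*),v+\epsilon)$, we get $L_t\le(\kappa+o(1))N_i(t)+O(1)$ almost surely.

Let $E_t$ be the event $N_i(t)\le(1-2\epsilon)\log t/\kappa$. Then

$$\Pr\nolimits_f(E_t)\le\Pr\nolimits_f\big(E_t,\ L_t>(1-\epsilon)\log t\big)+t^{1-\epsilon}\Pr\nolimits_{f'}(E_t).$$

The first term tends to zero by the bound on $L_t$. So does the second, because (7) applied to $f'$ gives $\Pr_{f'}(E_t)=O(t^{a-1})$ for every $a>0$. Thus $\mathbb EN_i(t)\ge(1-2\epsilon-o(1))\log t/\kappa$. Substitute in (7) and let $\epsilon\to0$. □

## 5 A Note on the General Case

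Kilian, Lang and Pearlmutter observed that without matching shoulders, well-timed swings can beat steady play by order $t^{3/4}$. Corollary 3.2 shows that when such payoff lines cross at a unique interior matching point, no player keeps up with the best sequence even to within $o(t)$.

For any Lipschitz opponent with a potential, the smallest possible value of $\limsup R_t/t$ is exactly $v-\max W$. Steady play attains it. In the other direction, $u\cdot f(x)=W(x)+t\frac d{dt}\Phi(x)$, so integration by parts gives

$$\int_1^TJ_t\,\frac{dt}{t^2}\le(\max W)\log T+O(1)$$

for every plan. The lower bound follows from (1).

The uniqueness assumption in theorem 3.1 cannot be dropped, even for two shots with matching shoulders.

**Proposition 5.1** *Let $A_{11}=1/2$, $A_{12}=A_{21}=1/4$ and $A_{22}=1/8$. Let $A'$ be the same except that $A'_{22}=3/4$. Both opponents admit perfect plans. But a player with regret $O(t^a)$ against $A$, for some $0<a<2/3$, has regret $\Omega(t)$ against $A'$.*

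**Proof.** By (3), the constant plans $e_1$ and $e_2$ are perfect against $A$ and $A'$ respectively. Against $A$, (1) and (3) give $\mathbb EN_2(t)=O(t^a)$. So almost surely $N_2(t)=O(t^b)$ for any fixed $b\in(a,2/3)$.

The opponents differ only on shot 2, and there by $O(x_2)$. Plays between times $2^k$ and $2^{k+1}$ therefore contribute $O(2^{(3b-2)k})$ to the sum $I_t$ of section 4. So $L_t$ is almost surely bounded.

Changing measure, $\Pr_{A'}(N_2(t)\le t/2)$ stays bounded away from zero for large $t$. By (3), that event costs $\Omega(t)$ against $A'$. □

Our upper bounds are asymptotic for each fixed opponent, and the surveys make the lower-order terms very large. We do not claim that $\log^3t$ is the right order when an unused shot ties with the shots in use.

## 6 Appendix: Newton Search

Throughout, $f$ is $C^2$ with a unique matching point $x^*$, which is regular. Until lemma 6.3 we fix a stage and condition on the history up to $t_0$. Constants do not depend on the stage or on that history. Note that $4^{-K}\sigma_k\le\sigma_{k+1}\le\sigma_k/2$.

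**Noise in the visits.** If the counts were exactly $sp'$ at the start of a visit to $p$, its first part would bring them to $2sp$. The actual counts differ from these nominal ones by $O(\tau+\log^2t_k)$, because of the earlier history, the probes and the rounding. So during a measurement the state is within $C\sigma_k$ of $p$. During probes it is within $C\sigma_k$ of $q_k$.

A visited point has $p_i\ge\frac34q_{k,i}\ge3t_k^{-1/4}$ for $i\in S$. Shot $i$ is therefore sampled at least $2t_kp_i-K\ge t_kp_i$ times.

For each success rate measured in the visits of epoch $k$, take its absolute deviation from its mean and multiply by the square root of its sample size. Let $\xi_k$ be the largest of these numbers, or 0 if there are none. The shots of a visit are fixed when it starts, so Hoeffding's inequality gives

$$\Pr(\xi_k>\lambda)\le2K^2e^{-2\lambda^2}, \tag{8}$$

and in each visit

$$|\hat f_i-f_i(p)|\le C\sigma_k+\xi_k(t_kp_i)^{-1/2}. \tag{9}$$

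**Noise in the probes.** Let $\hat p_{i,\nu}$ be the success rate of the first $\nu$ probes of shot $i$, and let $\bar p_{i,\nu}$ be the average of their conditional success probabilities. If probe $j$ is made in epoch $k'$, then $\sqrt{\sigma_{k'}}\le1/\log t_{k'}\le\sqrt{2/j}$. All later $q_k$ are within $C\sqrt{\sigma_{k'}}$ of $q_{k'}$. So for probes made by the end of epoch $k$,

$$|\bar p_{i,\nu}-f_i(q_k)|\le C/\sqrt\nu. \tag{10}$$

Let $\eta_k$ be the largest value of $\nu\,\mathrm{kl}(\hat p_{i,\nu},\bar p_{i,\nu})$ among these probes, or 0 if there are none. Then

$$\Pr(\eta_k>\lambda)\le C(\log t_k)^4e^{-\lambda}. \tag{11}$$

Indeed, if the outcomes $X_j$ have conditional means $p_j$, then $\prod_je^{\theta X_j}/(1-p_j+p_je^\theta)$ is a martingale. Its denominator is at most $(1-\bar p+\bar pe^\theta)^\nu$. Optimizing $\theta$ bounds $\Pr(\hat p=a,\ \bar p\ge b)$ by $e^{-\nu\,\mathrm{kl}(a,b)}$ when $b>a$, and similarly on the other side. Summing over $i$, over $\nu\le\log^2t_k+1$ and over the $\nu+1$ values of $a$ gives (11).

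Fix $\delta>0$ smaller than half of every positive coordinate of $x^*$. By regularity we can take it so small that

$$|q-x^*|\le C|P_Sf(q)| \tag{12}$$

whenever $S^*\subseteq S\subseteq B^*$, the point $q$ is supported on $S$, and $|q-x^*|\le\delta$. We shrink $\delta$ further as needed. Put $\zeta_k=\sigma_k+\xi_kt_k^{-1/2}$, so that $\zeta_k\le\sigma_k(1+\xi_k)$.

**Lemma 6.1** *Suppose $S=S^*$ and $|q_k-x^*|\le\delta$. If step 2 is reached, then $|r_k|\le C(|q_k-x^*|+\zeta_k)$. If the epoch is completed, then $|q_{k+1}-x^*|\le C\zeta_k^2/\sigma_k$.*

**Proof.** The case $|S|=1$ is trivial. Drop the index $k$. Put $y=q-x^*$, and let $H=P_SDf(x^*)$ on $\mathcal T_S$. By (9), every measurement has error at most $C\zeta$. This gives the first claim, and with (12) it gives $|y|\le C(|r|+\zeta)$.

Let $C_1$ be a large constant. If $|r|\le C_1\zeta$, the new error is at most $|y|+|r|^2/\sigma=O(\zeta^2/\sigma)$.

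If $|r|>C_1\zeta$, then $|r|$ and $|y|$ are comparable, and

$$\|\hat H-H\|\le C(\zeta/|r|+|r|)\le C(1/C_1+\delta).$$

For large $C_1$ and small $\delta$ we get $\|\hat H^{-1}\|\le2\|H^{-1}\|\le C_1\le|r|/\sigma$. So the Newton step is taken, and the new error is

$$\big|\hat H^{-1}\big((\hat H-H)y+Hy-r\big)\big|\le C(\zeta+|r|^2).$$

Finally, $|r|^2\le\sigma^{3/2}\le\zeta\le\zeta^2/\sigma$. □

Let $\sigma^*>0$ be a small constant. Note that $\sigma_k\le\sigma^*$ forces $t_k$ to be large. Call epoch $k$

- *tame* if $\xi_k\le t_k^{1/20}$ and $\eta_k\le(\log t_k)^{5/4}$;
- *locked* if $S=S^*$ and $|q_k-x^*|\le\sigma_k^{7/9}$;
- *good* if it is tame and locked and $\sigma_k\le\sigma^*$.

By (8) and (11), the probability that epoch $k$ occurs and is not tame is $O(t_k^{-b})$ for every $b$.

**Lemma 6.2** *There are $\sigma^*,c>0$ such that the following hold for every tame epoch $k$ with $\sigma_k\le\sigma^*$.*

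*(a) If it is locked, then it is completed and epoch $k+1$ is locked.*

*(b) If it is completed, $\sigma_k\le(\log t_k)^{-2}$ and $\eta_k<(1+3c)\log t_k$, then epoch $k+1$ is locked.*

**Proof.** Tameness gives $\zeta_k\le2\sigma_k^{9/10}$. So whenever lemma 6.1 applies to a completed epoch,

$$|q_{k+1}-x^*|\le C\sigma_k^{4/5}\le\sigma_{k+1}^{7/9}. \tag{13}$$

Also, by Pinsker's inequality and (10),

$$|\hat p_{i,\nu}-f_i(q_k)|\le C(\log t_k)^{-3/8}\quad\text{if }\nu\ge\log^2t_k. \tag{14}$$

(a) Step 1 passes because $q_k$ is near $x^*$. Step 2 passes because $|r_k|\le C\sigma_k^{7/9}\le\sigma_k^{3/4}$. Since $x^*$ is a matching point, $f_i(q_k)\le\hat v_k+C\sigma_k^{7/9}$ for every $i$. So by (14), step 3 does not end the stage. Now apply (13).

(b) By (9), all measurement errors in the visits are at most $C\sigma_k^{13/20}$. Since step 2 passed, $|P_Sf(q_k)|\le C\sigma_k^{13/20}$.

Suppose first that $|q_k-x^*|\le\delta$. Then $S\supseteq S^*$. The shots in $S$ pay almost equally at $q_k$, so $S\subseteq B^*$ if $\delta$ and $\sigma^*$ are small. By (12),

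$$|q_k-x^*|\le C\sigma_k^{13/20}<4\sqrt{\sigma_k}.$$

Since step 1 passed, this forces $S=S^*$, and (13) applies.

Suppose instead that $|q_k-x^*|>\delta$. By uniqueness and compactness, $G(q_k)\ge3g$ for a constant $g>0$. So some $i\notin S$ has $f_i(q_k)\ge\hat v_k+2g$. If its probing had stopped with $\nu\ge\log^2t_k$, then by (14) the stage would have ended. Hence it stopped with $\hat p<\hat v_k$ and $\nu\,\mathrm{kl}(\hat p,\hat v_k)\ge\log t_k$.

Since $\hat v_k\le1-2g$, we have $\mathrm{kl}(\hat p,\hat v_k)\le D$, where $D=\log(1/(2g))$. So $\nu\ge(\log t_k)/D$, and (10) gives $\bar p\ge\hat v_k+g$. As $\hat p<\hat v_k<\bar p$,

$$\eta_k\ge\nu\,\mathrm{kl}(\hat p,\bar p)\ge\nu\,\mathrm{kl}(\hat p,\hat v_k)+\nu\,\mathrm{kl}(\hat v_k,\bar p)\ge(1+2g^2/D)\log t_k.$$

This contradicts the hypothesis when $3c=2g^2/D$. □

Let $\Theta_m$ be the time at which the last epoch of stage $m$ that is not good ends. Take $\Theta_m=t_0$ if all its epochs are good, and $\Theta_m=0$ if the stage never starts.

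**Lemma 6.3** *$\mathbb E\sum_m\Theta_m<\infty$. In particular, the number of stages, the sum of their survey times, and $\Theta=\max_m\Theta_m$ all have finite mean. After time $\Theta$, all epochs are good and belong to one stage.*

**Proof.** Let $\tau_m$ be the starting time of stage $m$, and let $\mathbb E_m$ denote expectation given the history up to $\tau_m$. The survey ends at $\tau=\Lambda_m\tau_m$, where

$$\Lambda_m=(m^2+K)^{\binom{m^2+K-1}{K-1}}.$$

Since $\tau_{m+1}\ge\Lambda_m\tau_m$ and $\tau_1=K^2$, we have $\tau_m\ge2^m$ and $(m+1)\Lambda_{m+1}\le\tau_m^C$. A stage cannot end in a good epoch, so $\tau_{m+1}\le\Theta_m$ whenever stage $m+1$ starts.

*Any stage.* Let $k_1$ be the first index with $\sigma_k\le\min(\sigma^*,(\log t_k)^{-2})$. This inequality persists for later $k$, and $t_{k_1}\le Cm\tau\log^2\tau$. For $k\ge k_1$, lemma 6.2(b), (8) and (11) show that epoch $k+1$ occurs and is not good with probability $O(t_k^{-1-2c})$. Epoch $k+1$ ends by time $Ct_k$, so summing a geometric series gives

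$$\mathbb E_m\Theta_m^a\le C(m\tau\log^2\tau)^a\qquad(1\le a\le1+c). \tag{15}$$

By induction on $m$, each $\Theta_m$ has finite moments of all orders below $1+c$.

*Late stages.* In the survey, each estimate for a grid point $q$ uses at least $\tau_m$ plays, made at states within $C/m^2$ of $q$. So all estimates are accurate to $C/m^2$, except with probability $O(\tau_m^{-b})$ for every $b$.

Suppose they are accurate and $m$ is large. Accepted points have $G\le2/m$, so by uniqueness they lie within $\delta$ of $x^*$ and their supports contain $S^*$. Some grid point with support $S^*$ lies within $C/m^2$ of $x^*$, and it is accepted. Hence $S=S^*$.

Now $G(q_0)\le2/m$ gives $|P_Sf(q_0)|\le C/m$, and (12) gives $|q_0-x^*|\le C/m$. Since $1/m\le\sigma_0\le2/m$, epoch 0 is locked and $\sigma_0\le\sigma^*$. By lemma 6.2(a), the stage then ends only if some epoch is not tame.

So for large $m$, the event $E$ that stage $m+1$ starts has conditional probability $O(\tau_m^{-b})$ for every $b$. By (15), $\mathbb E_m\Theta_m^{1+c}\le\tau_m^C$. Applying (15) to stage $m+1$, and then Hölder's inequality with $b$ large, gives

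$$\mathbb E_m\Theta_{m+1}\le\tau_m^C\,\mathbb E_m\big[\Theta_m^{1+c/2}\mathbf 1_E\big]\le C/\tau_m\le C2^{-m}.$$

These bounds are summable, and the finitely many earlier terms are finite. □
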